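\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Xn}{\boldsymbol{X}_n}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\head}[1]{\medskip\noindent\textsc{#1}}
\newcommand{\qed}{\hfill$\square$}
\allowdisplaybreaks

\begin{document}

\title{\bf\Large A Bernstein--von Mises theorem for discovery probabilities:\\ one prior with exact coverage at every power law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
Let $D_n(l)$ be the total probability of the species that appear $l$ times in a sample of size $n$. Bayesian nonparametric estimates of $D_n(l)$ are usually reported with credible intervals. We ask whether such intervals can be trusted when the data come from a fixed population. Under Gibbs-type priors they can fail completely, even for a population made of two Zeta components and even if the parameters are estimated. We construct an explicit species sampling prior, independent of the sample size and of the population, for which they are asymptotically exact at every regularly varying population with index in $(0,1)$. No smoothness or second order tail condition is needed. The posterior of $D_n(l)$ is asymptotically normal, it is centred at the Good--Turing estimator, and its variance is the sampling variance of the Good--Turing error. Under the same prior, the analogous statement holds for $m$-step discovery probabilities and for the number of new species in $m=\lfloor tn\rfloor$ further draws, for any $t<1$. In the latter case the centre is the Good--Toulmin estimator.

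\medskip
\noindent\textsc{Keywords}: Bernstein--von Mises theorem; credible intervals; discovery probability; frequentist coverage; Good--Toulmin estimator; Good--Turing estimator; regular variation; species sampling.

\section{Introduction}

Consider a sample $\Xn=(X_1,\ldots,X_n)$ from a population whose species have proportions $(q_i)_{i\ge1}$. Let $N_i$ be the frequency of species $i$ in the sample, $K_n$ the number of observed species, and $M_l=M_{l,n}$ the number of species with frequency $l$. The $l$-discovery is
\[
D_n(l)=\sum_{i\ge1}q_i\one\{N_i=l\},
\]
and $D_n(0)$ is the missing mass. Good (1953) estimated $D_n(l)$ by $\check{\mathcal D}_n(l)=(l+1)M_{l+1}/n$. The Bayesian nonparametric approach of Lijoi et al.\ (2007) and Favaro et al.\ (2012) puts a prior on $(q_i)$ and uses the posterior mean $\hat{\mathcal D}_n(l)$. A main attraction of this approach is that the posterior also provides an interval. This paper is about the frequentist validity of that interval.

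\subsection{Preliminaries on $\hat{\mathcal D}_n(l)$}

The priors in common use are of Gibbs type (Pitman, 2003; Gnedin and Pitman, 2006). They have a discount parameter $\sigma\in[0,1)$ and weights $V_{n,k}$, and the next draw falls in a given species of frequency $l$ with probability
\begin{equation}\label{gibbs}
(l-\sigma)V_{n+1,K_n}/V_{n,K_n}.
\end{equation}
Arbel et al.\ (2017) derived the posterior law of $D_n(l)$ under these priors, and hence credible intervals. For the two-parameter Poisson--Dirichlet (PD) prior they found that $D_n(0)$ is $\mathrm{Beta}(\theta+\sigma K_n,n-\sigma K_n)$, and that $D_n(l)$ is $\mathrm{Beta}((l-\sigma)M_l,\theta+n-(l-\sigma)M_l)$ for $l\ge1$. Extending Favaro et al.\ (2016), they also proved that $\hat{\mathcal D}_n(l)/\check{\mathcal D}_n(l)\to1$ for data generated by the prior, and they argued that this relation has no second order refinement for the priors they considered. Their comparison of credible and confidence intervals at a fixed population, a Zeta distribution, was numerical.

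Asymptotic equivalence is too coarse to decide coverage, because $D_n(l)$ has order $K_n/n$ while the intervals have length of order $\sqrt{K_n}/n$. Later work has treated neighbouring questions. Franssen and van der Vaart (2022) obtained a Bernstein--von Mises theorem for the PD posterior of fixed linear functionals, at the larger scale $n^{-1/2}$. Koriyama (2025) constructed intervals for predictive probabilities when the data follow a Gibbs-type model. Contardi et al.\ (2025) gave Gaussian approximations to PD credible intervals for the number of unseen species. Colombi et al.\ (2026) proved that certain one-sided Bayesian bounds for the largest unseen probability are asymptotically valid. See Balocchi et al.\ (2022) for a review of the area. To our knowledge, no prior has been shown to give asymptotically exact intervals for $D_n(l)$ over a nonparametric class of populations.

\subsection{Contributions of the paper and outline}

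We construct such a prior by letting the discount parameter change from one scale of species proportions to the next. Theorem 1 shows that its posterior reproduces the sampling law of the error of the Good--Turing estimator, of the estimator of Good and Toulmin (1956), and of their analogues for a general class of targets. In particular,
\[
\hat{\mathcal D}_n(l)=\check{\mathcal D}_n(l)+o(\sqrt{K_n}/n)
\]
at every regularly varying population with index in $(0,1)$. Good's formula is thus recovered, together with its standard error, from one exchangeable model. Proposition 2 shows that Gibbs-type priors cannot achieve this, however their parameters are selected.

The sampling half of Theorem 1 is essentially known; see Esty (1983), Ben-Hamou et al.\ (2017) and Eriksson (2026). The posterior half is the new result. Its closest classical analogue is due to Lambert and Tierney (1984). They showed that nonparametric maximum likelihood estimates of mixed Poisson probabilities have the same limit law as the sample proportions, for a mixing law with bounded support and a condition at zero. Here the mixing measure is infinite, heavy tailed and changes with $n$, and the target is random. Franssen et al.\ (2024) proved Bernstein--von Mises theorems for a different target in mixture models, a finite-dimensional parameter of the kernel.

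The main step of the proof is a bound of polylogarithmic order on the part of the posterior that governs the rare species (Lemmas 4 and 5). It is obtained by gluing the true population into an arbitrary mixing measure. Local Hellinger bounds for the maximum likelihood estimator, based on a weighted perturbation of the same form, appear in the preprint arXiv:2612.29396, and a related inequality for Gaussian mixtures is in Jiang and Zhang (2009). We also use moment matching as in Ghosal and van der Vaart (2001), the hole-filling idea of Widman (1971), and the Laplace transform method of Castillo and Rousseau (2015).

Section 2 defines the prior and describes its posterior. Section 3 states the main theorem. Section 4 works out two examples. All proofs are in the Appendix.

\section{A prior and its credible intervals for $D_n(l)$}

For $k\ge1$ let $B_k=(2^{-k},2^{1-k}]$. Take the following variables to be independent.
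\begin{itemize}
\item $\sigma_1,\sigma_2,\ldots$ have density proportional to $e^{-V(\sigma)}$ on $(0,1)$, where $V(\sigma)=1/\{\sigma(1-\sigma)\}$.
\item $G_k$ is a Dirichlet process whose parameter is the uniform probability measure on $B_k$.
\end{itemize}
Set
\begin{equation}\label{prior}
\omega_0=1,\qquad \omega_k=2^{\sigma_1+\cdots+\sigma_k},\qquad \rho=\sum_{k\ge1}\omega_kG_k .
\end{equation}
The measure $\rho$ is infinite, and $\E\int s\,\rho(\dd s)<\infty$ because $\E\,2^{\sigma_1-1}<1$. Given $\rho$, let $(J_i)$ be the points, with multiplicity, of a Poisson process with intensity $\rho$. Our prior $\Pi$ is the law of
\[
Q=\sum_i q_i\delta_{Y_i},\qquad q_i=J_i\Big/\sum_jJ_j,
\]
where the labels $Y_i$ are drawn independently from a nonatomic law. Thus $\Pi$ is a mixture of Poisson--Kingman models. For the $\sigma$-stable intensity, the masses of consecutive intervals $B_k$ have ratio $2^\sigma$, so $\sigma_k$ is a local discount parameter.

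Let $\pi_l(\lambda)=e^{-\lambda}\lambda^l/l!$. For a measure $\mu$ on $(0,\infty)$ put
\[
\Phi_l(\mu)=\int\pi_l\,\dd\mu,\qquad \psi(\mu)=\sum_{l\ge1}\Phi_l(\mu)=\int(1-e^{-\lambda})\,\mu(\dd\lambda).
\]
With $\kappa(x,y)=x\log(x/y)-x+y$, define the deviance $\K(\mu)=\sum_{l\ge1}\kappa(M_l,\Phi_l(\mu))$. Enlarge the model by an independent $\Lambda\sim\mathrm{Gamma}(n,1)$, and set $u=\Lambda/\sum_jJ_j$ and $\lambda_i=uJ_i=\Lambda q_i$. Let $\mu$ be the image of $\rho$ under $s\mapsto us$. The following is the representation of James et al.\ (2009), mixed over $\rho$.

\head{Proposition 1.} Given $\Xn$, the pair $(u,\rho)$ has law proportional to $e^{-\K(\mu)}u^{-1}\dd u\,\Pi(\dd\rho)$. Given also $(u,\rho)$, the $\lambda_i$'s of the unobserved species form a Poisson process with intensity $\pi_0\,\dd\mu$. Independently of this process and of one another, the observed species with frequency $l$ have $\lambda_i\sim\pi_l\,\dd\mu/\Phi_l(\mu)$. In particular, for $l\ge1$,
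\[
\hat{\mathcal D}_n(0)=\frac{\E[\Phi_1(\mu)\mid\Xn]}{n},\qquad
\hat{\mathcal D}_n(l)=\frac{(l+1)M_l}{n}\,\E\Big[\frac{\Phi_{l+1}(\mu)}{\Phi_l(\mu)}\,\Big|\,\Xn\Big].
\]

Credible intervals are obtained from the posterior quantiles of $\sum_i\lambda_i\one\{N_i=l\}/\sum_i\lambda_i$. Throughout, they are equal-tailed.

\section{Large sample asymptotics}

From now on $X_1,X_2,\ldots$ are independent draws from a fixed population $(q_i)$. Let $w(s)=\#\{i:s/2<q_i\le s\}$. We assume:
\begin{itemize}
\item[(P1)] there are $0<\alpha\le\beta<1$ and $s_0>0$ such that $w(s)\ge1$ and $2^\alpha\le w(s/2)/w(s)\le2^\beta$ for all $s\le s_0$;
\item[(P2)] $\lim_{\delta\downarrow0}\limsup_{s\downarrow0}\#\{i:s<q_i\le(1+\delta)s\}/w(s)=0$.
\end{itemize}
Both conditions hold whenever $\#\{i:q_i>s\}=s^{-\sigma}\ell(1/s)$ with $\sigma\in(0,1)$ and $\ell$ slowly varying. They also allow the exponent to drift slowly without converging.

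Fix $t\in[0,1)$, and let $N_i'$ be the frequency of species $i$ in an unobserved further sample of size $m=\lfloor tn\rfloor$. We consider targets
\begin{equation}\label{target}
T_n=\sum_iF(N_i,N_i',nq_i).
\end{equation}
Here $F(j,j',\lambda)$ is a finite linear combination of functions $\one\{j=l\}f(j')\lambda^p$, where $l\ge0$, $p\in\{0,1\}$, the sequence $f$ is eventually constant, and $f(0)=0$ if $l=p=0$. Examples are:
\begin{center}
\begin{tabular}{ll}
$F=\lambda\one\{j=l\}$ & $n$ times the $l$-discovery,\\
$F=\lambda\one\{j+j'=l\}$ & $n$ times the $m$-step $l$-discovery,\\
$F=\one\{j=0,\,j'\ge1\}$ & the number of new species,\\
$F=\one\{j=l,\,j'\ge1\}$ & the number of species of frequency $l$ that are seen again.
\end{tabular}
\end{center}

Under $\E_\lambda$, let $N$ and $N'$ be independent Poisson variables with means $\lambda$ and $t\lambda$. The function $e^\lambda\E_\lambda F(N,N',\lambda)$ vanishes at zero, and it is a polynomial plus a polynomial multiple of $e^{-t\lambda}$. Hence there are unique coefficients $a_l$ such that, for a fixed $\tau\in(t,1)$,
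\begin{equation}\label{unb}
\E_\lambda F(N,N',\lambda)=\sum_{l\ge1}a_l\pi_l(\lambda),\qquad a_0=0,\qquad |a_l|\le C\tau^l .
\end{equation}
Define
\[
\check T_n=\sum_{l\ge1}a_lM_l,\qquad \varsigma(\lambda)=\E_\lambda\big[\{F(N,N',\lambda)-a_N\}^2\big],\qquad v_n=\sum_i\varsigma(nq_i).
\]
In the first example $\check T_n=n\check{\mathcal D}_n(l)$. In the third, $\check T_n=-\sum_l(-t)^lM_l$ is the Good--Toulmin estimator. We assume that $\varsigma$ is not identically zero, which excludes only targets that are already observed. The posterior law of $T_n$ is the law of \eqref{target} when the proportions are drawn from the posterior and the further sample is drawn from them. Let $\mathcal N$ be the standard normal distribution function.

\head{Theorem 1.} Let the prior be $\Pi$, and let the population satisfy (P1) and (P2). Then $v_n\asymp w(1/n)$ and, almost surely,
\begin{gather}
\sup_x\big|\Pi\big(T_n-\check T_n\le x\sqrt{v_n}\mid\Xn\big)-\mathcal N(x)\big|\to0,\label{bvm}\\
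\E[T_n\mid\Xn]=\check T_n+o(\sqrt{v_n}).\label{mean}
\end{gather}
Under repeated sampling from the population,
\begin{equation}\label{clt}
\sup_x\big|\P\big(T_n-\check T_n\le x\sqrt{v_n}\big)-\mathcal N(x)\big|\to0 .
\end{equation}
Consequently, for every $\epsilon\in(0,1)$, the credible interval of level $1-\epsilon$ contains the true value of $T_n$ with probability tending to $1-\epsilon$.

\medskip
The admissible functions $F$ form a vector space, so the posterior and sampling limits also agree jointly for finitely many targets. For discovery probabilities the theorem takes the following form.

\head{Corollary 1.} Under the conditions of Theorem 1, for each fixed $l\ge0$, almost surely $\hat{\mathcal D}_n(l)=\check{\mathcal D}_n(l)+o(\sqrt{K_n}/n)$. The credible interval of level $1-\epsilon$ for $D_n(l)$ has limiting coverage $1-\epsilon$, and its endpoints are
\[
\check{\mathcal D}_n(l)\pm\frac{\mathcal N^{-1}(1-\epsilon/2)+o(1)}{n}\sqrt{(l+1)^2M_{l+1}+(l+1)(l+2)M_{l+2}} .
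\]

These statements are asymptotic. They concern a fixed population, fixed $l$ and $t<1$, and we make no claim about small samples.

\section{Illustrations}

\subsection{A Zeta population}

Let $q_i\propto i^{-1/\sigma}$ with $\sigma\in(0,1)$. Then $M_1\sim\sigma K_n$ and $2M_2\sim\sigma(1-\sigma)K_n$. By Corollary 1, the interval for the missing mass under $\Pi$ is built on the variance $\sigma(2-\sigma)K_n/n^2$. The PD posterior with the same $\sigma$ and fixed $\theta$ has variance asymptotic to $\sigma K_n/n^2$. So the interval under $\Pi$ is longer only by the factor $\sqrt{2-\sigma}<\sqrt2$, although it uses no knowledge of $\sigma$ or of the form of the population.

\subsection{Two Zeta components}

Let $0<\alpha_1/2<\alpha_2<\alpha_1<1$. Consider two disjoint groups of species, with proportions $c\,i^{-1/\alpha_1}$ and $c\,i^{-1/\alpha_2}$ for $i\ge1$. This population is regularly varying with index $\alpha_1$, so Theorem 1 applies. Define the contrast
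\[
C_n=n\Big\{\frac{D_n(1)}{M_1}-\frac{2D_n(2)}{M_2}+\frac{D_n(3)}{M_3}\Big\}.
\]

\head{Proposition 2.} Fix any credible level in $(0,1)$ and sample from this population.
\begin{itemize}
\item[(i)] Take any Gibbs-type prior with $\sigma\in[0,1)$, whose parameters $\sigma$ and $(V_{n,k})$ are fixed, chosen from the data, or given a hyperprior. The coverage of the credible interval for $C_n$ tends to zero.
\item[(ii)] Take the PD prior with $(\sigma,\theta)$ chosen from the data in any way. The probability that the intervals for $D_n(1)$, $D_n(2)$ and $D_n(3)$ all cover tends to zero.
\end{itemize}

Part (ii) includes the empirical Bayes intervals of Arbel et al.\ (2017). Under $\Pi$, each of the three intervals has the nominal coverage in the limit.

\appendix
\numberwithin{equation}{section}
\section{Appendix}

We first prove Proposition 1. We then prove six lemmas, Theorem 1, Corollary 1 and Proposition 2.

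\head{Proof of Proposition 1.} Let $S=\sum_jJ_j$. Given $(J_i)$, the variable $u$ has density $S^nu^{n-1}e^{-uS}/\Gamma(n)$, and the factor $S^n$ cancels the normalization in the likelihood. The joint weight of $u$ and of an assignment of the sample to the species is therefore proportional to $u^{-1}e^{-\sum_i\lambda_i}\prod_i\lambda_i^{N_i}$. Sum over the assignments compatible with $\Xn$ and apply the multivariate Mecke formula. This gives the stated conditional laws, and the marginal weight $u^{-1}e^{-\psi(\mu)}\prod_l\Phi_l(\mu)^{M_l}\propto u^{-1}e^{-\K(\mu)}$. Since $\Lambda$ is independent of $(Q,\Xn)$ and has mean $n$, we have $n\hat{\mathcal D}_n(l)=\E[\sum_i\lambda_i\one\{N_i=l\}\mid\Xn]$. The two formulae follow from $\lambda\pi_l=(l+1)\pi_{l+1}$.\qed

\subsection{Notation and the behaviour of the data}

Throughout, $n$ is large and
\[
L=\log n,\qquad U=L^{18},\qquad W=w(1/n),\qquad e_n=W^{1-\alpha/3},\qquad \mu_0=\sum_i\delta_{nq_i},
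\]
where $(q_i)$ is the true population. We write $\Phi_l^0=\Phi_l(\mu_0)$. The symbols $\K_A$ and $\K_{\le y}$ denote the partial sums of the deviance over $l\in A$ and over $l\le y$. Positive constants $c,C$ may change from line to line. A quantity is \emph{negligible} if it is $O(n^{-b})$ for every $b$, uniformly in the variables under discussion. The \emph{blocks} are the intervals $I_k=uB_k$, so that $\mu(I_k)=\omega_k$.

We use the elementary inequalities
\begin{gather}
(\sqrt x-\sqrt y)^2\le\kappa(x,y)\le C\{1+\log_+(x/y)\}(\sqrt x-\sqrt y)^2,\label{hel}\\
\kappa(x,y')\le\kappa(x,y)+2x/n+y'-y\qquad\text{if }y'\ge(1-1/n)y.\label{mono}
\end{gather}
Since $\pi_l(\lambda)\le e^{-\kappa(l,\lambda)}$ and $\pi_l(\lambda)\le\lambda/l!$ for $\lambda\le1$, we also have, for $l\ge1$,
\begin{equation}\label{tail}
\pi_l(\lambda)\le(1\wedge\lambda)e^{-cL^2}\qquad\text{if }l\vee\lambda\ge U/2\text{ and }|\log(\lambda/l)|\ge L^{-8}/2 .
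\end{equation}
The right side has a negligible integral under any measure with $\psi\le n$.

By (P1), $cy^\alpha\le w(s/y)/w(s)\le Cy^\beta$ for $y\ge1$ and $s\le s_0$. Hence $cn^\alpha\le W\le Cn^\beta$. Summing over dyadic intervals gives, for $1\le x\le\sqrt n$ and $\varepsilon\le1$,
\begin{equation}\label{potter}
\int(1\wedge\lambda/x)\,\dd\mu_0\le Cw(x/n)\le CWx^{-\alpha},\qquad \int_{(0,\varepsilon]}\lambda\,\dd\mu_0\le CW\varepsilon^{1-\beta}.
\end{equation}
Moreover $\Phi_l^0\ge cW/l!$ for all $l\ge1$, because $\mu_0((1,2])\ge cW$.

\head{Lemma 1.} Let $J_0=\lceil\sqrt W\rceil$. Almost surely, for all large $n$,
\[
\K_{\le J}(\mu_0)\le5JL\quad(1\le J\le n),\qquad \sum_{l>J_0}(M_l+\Phi^0_l)\le CW^{1-\alpha/2}.
\]

\head{Proof.} Suppose first that the $N_i$ are independent Poisson variables with means $nq_i$. For bounded $y_l\ge0$,
\[
\E\prod_ly_l^{M_l}=\prod_i\Big\{1+\sum_l(y_l-1)\pi_l(nq_i)\Big\}\le\exp\sum_l(y_l-1)\Phi_l^0 .
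\]
The actual law is obtained by conditioning on $\sum_iN_i=n$, an event of probability at least $1/(3\sqrt n)$. So the bound holds for the actual law with an extra factor $3\sqrt n$.

Taking $y_l=x_l/\Phi_l^0$ for $l\le J$ and $y_l=1$ otherwise gives
\[
\P(M_l=x_l\text{ for }l\le J)\le3\sqrt n\exp\Big\{-\sum_{l\le J}\kappa(x_l,\Phi_l^0)\Big\}.
\]
Thus the first claim fails with probability at most $3\sqrt n\sum_J(n+1)^Jn^{-5J}=O(n^{-7/2})$.

Next, $\sum_{l>J_0}\pi_l(\lambda)\le1\wedge(\lambda/J_0)$ by Markov's inequality, so \eqref{potter} gives $\sum_{l>J_0}\Phi_l^0\le CW^{1-\alpha/2}$. Taking $y_l=2$ for $l>J_0$ and $y_l=1$ otherwise shows that the second claim fails with negligible probability. Apply the Borel--Cantelli lemma.\qed

\medskip
In all statements about the posterior we now fix a data sequence satisfying Lemma 1. For such data $M_l/\Phi_l^0\to1$ for each $l$, $K_n\asymp W$, and $\sum_l(\sqrt{M_l}-\sqrt{\Phi_l^0})^2\le e_n$.

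\subsection{Prior mass and a preliminary rate}

Fix $u$ and $k_0\ge0$, and put $x_0=u2^{-k_0}$. We call $u$ and $(\sigma_k,G_k)_{k\le k_0}$ the \emph{outer} variables, and $(\sigma_k,G_k)_{k>k_0}$ the \emph{inner} variables. Let $\mu^{\rm in}$ be the restriction of $\mu$ to $(0,x_0]$. Put $\eta=\min(\alpha,1-\beta)/3$. A measure $\mu^*$ on $(0,x_0]$ is \emph{regular} if the numbers $\omega^*_{k_0}=\omega_{k_0}$ and $\omega_k^*=\mu^*(I_k)$, $k>k_0$, satisfy $2^\eta\le\omega_k^*/\omega_{k-1}^*\le2^{1-\eta}$ for all $k>k_0$.

\head{Lemma 2.} Suppose that $1\le x_0\le2n$, that $\mu^*$ is regular, and that $A\subset\{1,\ldots,n\}$. Given the outer variables, the event
\[
\Phi_l(\mu^{\rm in})\ge(1-1/n)\Phi_l(\mu^*)\quad(l\in A),\qquad \psi(\mu^{\rm in})\le(1+1/n)\psi(\mu^*)
\]
has prior probability at least $\exp\{-C(|A|+1)L^2\}$.

\head{Proof.} Call a block $I_k$ deep if $k>k_0+k_1$, where $k_1=\lceil C_1L\rceil$ and $C_1$ is large. By regularity, the integral of $\lambda$ over the deep blocks under $\mu^*$ is at most $n^{-3}\omega_{k_0}$. Some inner block lies in $(1/4,1]$ and has $\mu^*$-mass at least $\omega_{k_0}$, so $\Phi_l(\mu^*)\ge\omega_{k_0}e^{-1}4^{-l}/l!$. On the deep blocks $\pi_l(\lambda)\le\lambda4^{1-l}/l!$. Hence the deep blocks contribute a fraction $O(n^{-3})$ of each $\Phi_l(\mu^*)$.

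For each of the other $k_1$ inner blocks, require $|\sigma_k-\log_2(\omega_k^*/\omega_{k-1}^*)|\le n^{-2}$. These requirements together have probability at least $e^{-CL^2}$, and they give $\omega_k/\omega_k^*=1+O(L/n^2)$.

By Carath\'eodory's theorem, we may replace $\mu^*$ on each such block by a measure with at most $|A|+2$ atoms, without changing its mass or the integrals of $1-e^{-\lambda}$ and of $\pi_l$, $l\in A$. Divide the block into $n^4$ equal cells. Within a cell these functions vary by a factor $1+O(n^{-3})$. Let $p_1,\ldots,p_N$ be the fractions of the mass in the $N\le|A|+2$ cells that contain atoms. Require the rescaled $G_k$ to give these cells masses at least $(1-n^{-2})p_j$. The corresponding Dirichlet density is at least $n^{-4N}/2$, since its parameters sum to one and $\Gamma(x)\le1/x$ on $(0,1]$. The required region has volume $n^{-2N}/N!$. So each block costs a factor at least $e^{-CNL}$.

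On these events, each block reproduces the integrals of $\pi_l$ from below, and that of $1-e^{-\lambda}$ from above, with relative error $O(L/n^2)$. For the latter we use that $1-e^{-\lambda}$ varies by a factor at most $2$ on a block. Finally, the conditional mean of $\int\lambda\,\dd\mu$ over the deep blocks is at most $Cx_02^{-k_1}\omega_{k_0+k_1}$. With conditional probability at least $1/2$, this integral is therefore at most $n^{-3}\omega_{k_0}\le Cn^{-3}\psi(\mu^*)$.\qed

\head{Lemma 3.} The probability $\Pi(\K(\mu)>e_n\mid\Xn)$ is negligible. Moreover, the following hold uniformly over measures $\mu$ with $\K(\mu)\le2e_n$.
\begin{itemize}
\item[(a)] $\psi(\mu)\le CW$.
\item[(b)] For $x=1$ and $x=U$, $\mu(xI)-\mu_0(xI)=o(w(x/n))$, uniformly over intervals $I$ contained in a fixed compact subset of $(0,\infty)$.
\item[(c)] $\int f\,\dd(\mu-\mu_0)=o(W)$ for each $f\in C^1[0,\infty)$ with $|f(\lambda)|\le C\lambda e^{-c\lambda}$.
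\end{itemize}

\head{Proof.} Let $u\in[n,2n]$ and $k_0=0$. By (P1) there is a fixed $k_*$, with $2^{2-k_*}\le s_0$, such that $k_*^{-1}\log_2\mu_0(I_{k_*})\in[2\eta,1-2\eta]$. Let $\mu^*$ agree with $\mu_0$ on the blocks $k\ge k_*$, and let it be uniform with mass $\mu_0(I_{k_*})^{k/k_*}$ on each block $k<k_*$. Then add $n^{-2}\sum_{l=1}^n\delta_l$ to $\mu^*$.

The resulting measure is regular, $\psi(\mu^*)\le\psi(\mu_0)+C$, and $\Phi_l(\mu^*)\ge n^{-3}$ for $l\le n$. Also $\Phi_l(\mu^*)\ge\Phi_l^0$ for $l\le J_0$, because the discarded atoms exceed $cn$ and contribute negligibly. By Lemma 1,
\[
\K(\mu^*)\le\K_{\le J_0}(\mu_0)+4L\sum_{l>J_0}M_l+\sum_{l>J_0}\Phi_l^0+C\le CW^{1-\alpha/2}L .
\]
Apply Lemma 2 with $A=\{l:M_l>0\}$, which has at most $CW^{1-\alpha/2}$ elements. On the event of that lemma, $\K(\mu)\le\K(\mu^*)+C$. So the normalizing constant in Proposition 1 is at least $\exp(-CW^{1-\alpha/2}L^2)=\exp\{-o(e_n)\}$.

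For an upper bound, the log-sum inequality gives $\K(\mu)\ge\kappa(K_n,\psi(\mu))$. If $u\ge1$, then $\psi(\mu)\ge c\log u$ because all $\omega_k\ge1$, and $\K(\mu)\ge\psi(\mu)/4$ once $\psi(\mu)\ge4n$. If $u<1$, then $e^{-\K(\mu)}\le e\psi(\mu)\le eu\int s\,\rho(\dd s)$. Hence
\[
\iint e^{-\K(\mu)/2}u^{-1}\dd u\,\Pi(\dd\rho)\le Cn .
\]
The set $\{\K>e_n\}$ thus has unnormalized mass at most $Cne^{-e_n/2}$, which proves the first assertion.

Now let $\K(\mu)\le2e_n$. For $0\le y\le1$ put
\[
\psi_\mu(y)=\int(1-e^{-y\lambda})\,\dd\mu=\sum_l\{1-(1-y)^l\}\Phi_l(\mu).
\]
By \eqref{hel} and Minkowski's inequality, $|\psi_\mu(y)^{1/2}-\psi_{\mu_0}(y)^{1/2}|\le3\sqrt{e_n}$. This gives (a).

Take any sequence of such measures $\mu$. Push $\mu$ and $\mu_0$ forward by $\lambda\mapsto\lambda/x$, and multiply them by $(1-e^{-\lambda/2})/w(x/n)$. By \eqref{potter} and $e_n=o(w(x/n))$, the two sequences have bounded masses. Their Laplace transforms at $s\in(0,1/2]$ are of the form $\{\psi_\mu((s+1/2)/x)-\psi_\mu(s/x)\}/w(x/n)$, so they differ by $o(1)$. Along any subsequence on which both converge vaguely on $[0,\infty)$, the limits are therefore equal. By (P2) the common limit has no atoms in $(0,\infty)$, which gives (b). Part (c) follows because $f(\lambda)/(1-e^{-\lambda/2})$ is continuous on $[0,\infty)$ and vanishes at infinity.\qed

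\subsection{Localization}

From now on choose $k_0=k_0(u)$ so that $x_0\in(4U,8U]$. If $\K(\mu)\le2e_n$, then $\mu$ charges $(32U,64U]$ by Lemma 3(b), and so $k_0\ge2$.

\head{Lemma 4.} For every realization with $\K(\mu)\le e_n$, there is a measure $\mu'$ that equals $\mu$ on $(x_0,\infty)$, is regular on $(0,x_0]$, has $\psi(\mu')\le CW$, and satisfies
\[
\K(\mu')\le\K(\mu)-\tfrac12\K_{\le U}(\mu)+CL^{22}.
\]

\head{Proof.} \emph{Step 1: construction.} Put $\gamma=5L^{-6}$ and $\delta=\gamma L$. The interval $[U,2U]$ contains at least $cL^5$ disjoint intervals of the form $(xe^{-3\delta},xe^{3\delta}]$. The function $y\mapsto1+\K_{\le y}(\mu)$ is nondecreasing with values in $[1,n]$. On one of these intervals it therefore grows by a factor at most $n^{1/(cL^5)}\le1+CL^{-4}$. Fix the corresponding $x$. Let $\A^+$ be the set of integers in that interval, and $\A$ the set of integers in $(xe^{-2\delta},xe^{2\delta}]$. Then
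\begin{equation}\label{hole}
\K_{\A^+}(\mu)\le CL^{-4}E,\qquad\text{where }E=1+\K_{\le xe^{-3\delta}}(\mu)\ge1+\K_{\le U}(\mu).
\end{equation}
Define
\[
\chi(\lambda)=1-\mathcal N\big(\gamma^{-1}\log(\lambda/x)\big),\qquad \vartheta=n^{-2}\sum_{1\le l\le4U}\delta_l,\qquad
\mu'=\mu+\chi\one_{(0,x_0]}(\mu_0-\mu)+\vartheta .
\]
This is a positive measure with $\psi(\mu')\le CW$. For $l\le4U$ we have $n^{-3}\le\Phi_l(\vartheta)\le4Un^{-2}$.

Outside $[xe^{-\delta},xe^\delta]$, the function $\chi$ is within $e^{-L^2/2}$ of $\one_{(0,x]}$. On $(0,U/2]$ we even have $1-\chi\le(1\wedge\lambda)e^{-L^2}$. Hence $\mu'(I_k)=\mu_0(I_k)+o(1)$ uniformly over blocks inside $(0,U/2]$, and these blocks have $\mu_0(I_k)\ge1$. For the remaining blocks with $k\ge k_0$, Lemma 3(b) and (P2) give $\mu'(I_k)=\{1+o(1)\}\mu_0(I_k)$. By (P1), $\mu'$ is regular on $(0,x_0]$.

Write $\Phi_l=\Phi_l(\mu)$ and $\Phi_l'=\Phi_l(\mu')$.

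\emph{Step 2: indices below $\A$.} Here $\Phi_l'-\Phi_l^0-\Phi_l(\vartheta)$ is negligible, by \eqref{tail} and the bound on $1-\chi$. So $\Phi_l^0\le\Phi_l'\le\Phi_l^0+1/n$. By \eqref{mono} and Lemma 1, these indices contribute at most $CUL$ to $\K(\mu')$.

\emph{Step 3: indices above $\A$.} Let $y$ be the smallest such index, so that $y\le4U$. For $l\ge y$ and $\lambda\le xe^\delta$,
\[
\frac{\pi_l(\lambda)}{\pi_l(y)}\le\frac{\pi_y(\lambda)}{\pi_y(y)}\le(1\wedge\lambda)e^{-cL^2}.
\]
The contribution of $(0,xe^\delta]$ to $\Phi_l$ is thus at most $n^{-2}\pi_l(y)\le\Phi_l(\vartheta)$. On the rest of the half-line $\chi\le1/n$. Hence $\Phi_l'\ge(1-1/n)\Phi_l$. The same bounds applied to $\mu_0$ give $\sum_{l\ge y}(\Phi_l'-\Phi_l)\le1$. By \eqref{mono}, these indices contribute at most
\[
\sum_{l\ge y}\kappa(M_l,\Phi_l)+3\le\K(\mu)-E+4 .
\]

\emph{Step 4: indices in $\A$.} Put $\xi=\mu_0-\mu$, $\Delta_j=\Phi_j^0-\Phi_j$, $g_j=\Phi_j^0+\Phi_j+1/n$, $h=\lfloor L^8\rfloor$ and $d=\lceil L\rceil$. Fix $l\in\A$, write $z=\log(\lambda/l)$, and define the polynomial
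\[
P(y)=\sum_{i=0}^d\frac{y^i}{i!}\int_{|z|\le L^{-8}}z^i\,\pi_l\,\dd\xi .
\]
For integers $0\le j\le h$ we have $l+j\in\A^+$. Also $\pi_{l+j}=\theta_je^{jz}\pi_l$, where $\theta_j=\prod_{i=1}^j(1+i/l)^{-1}\in[1/2,1]$. On the domain of integration $|jz|\le1$, and outside it \eqref{tail} applies to $\pi_{l+j}$. Since $1/d!$ is negligible,
\begin{equation}\label{shift}
|P(j)|\le2|\Delta_{l+j}|+\text{negligible},\qquad g_{l+j}\le3g_l .
\end{equation}

Let $\|P\|$ be the maximum of $|P|$ on $[0,h]$. Markov's polynomial inequality states that $\|P'\|\le(2d^2/h)\|P\|$. It has two consequences. First, $|P|\ge\|P\|/2$ on an interval of length $h/(4d^2)$, which contains at least $h/(8d^2)$ integers. Therefore
\[
\|P\|^2\le\frac{32d^2}{h}\sum_{j=0}^hP(j)^2 .
\]
Second, since $2d^2/h\le\gamma/2$, for $i\le d$ we have
\[
\Big|\int_{|z|\le L^{-8}}z^i\pi_l\,\dd\xi\Big|=|P^{(i)}(0)|\le(\gamma/2)^i\|P\| .
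\]

As a function of $z$, $\chi$ is entire and is bounded by $2$ on the strip $|\mathrm{Im}\,z|\le\gamma$. Its $i$th Taylor coefficient at $z=0$ is therefore at most $2\gamma^{-i}$ in modulus, and its remainder after degree $d$ is negligible on $|z|\le L^{-8}$. Consequently $|\Phi_l'-\Phi_l|\le4\|P\|+5Un^{-2}$. Combining this with \eqref{shift} and summing over $l$ yields
\begin{equation}\label{glue}
\sum_{l\in\A}\frac{(\Phi_l'-\Phi_l)^2}{g_l}\le CL^2\sum_{j\in\A^+}\frac{\Delta_j^2}{g_j}+1 .
\end{equation}

If $\Phi_l\ge g_l/4$, then $(\sqrt{\Phi_l'}-\sqrt{\Phi_l})^2\le4(\Phi_l'-\Phi_l)^2/g_l$. Otherwise $\Delta_l+1/n>g_l/2$, and since $\Phi_l'\le g_l$,
\[
(\sqrt{\Phi_l'}-\sqrt{\Phi_l})^2\le g_l\le16\Delta_l^2/g_l+4/n .
\]
Moreover, by \eqref{hel},
\[
\Delta_j^2/g_j\le2\Big(\sqrt{\Phi_j^0}-\sqrt{\Phi_j}\Big)^2\le4\kappa(M_j,\Phi_j^0)+4\kappa(M_j,\Phi_j).
\]
Finally $M_l/\Phi_l'\le n^4$. So \eqref{hel}, \eqref{glue}, \eqref{hole} and Lemma 1 give
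\[
\K_\A(\mu')\le CL^3\{\K_{\A^+}(\mu)+\K_{\A^+}(\mu_0)+1\}\le CE/L+CUL^4 .
\]
Adding Steps 2--4 gives $\K(\mu')\le\K(\mu)-E/2+CL^{22}$, and \eqref{hole} completes the proof.\qed

\medskip
For $\theta\in\{1,2\}$, let $\G_\theta$ be the set of $(u,\rho)$ such that
\[
\K(\mu)\le\theta e_n,\qquad \K_{\le U}(\mu)\le\theta L^{24},\qquad V(\sigma_k)\le\theta L^{24}\quad(k_0<k\le k_0+L).
\]

\head{Lemma 5.} The probability $\Pi(\G_1^c\mid\Xn)$ is negligible.

\head{Proof.} Fix a realization with $\K(\mu)\le e_n$, and take $\mu'$ from Lemma 4. Keep the outer variables, and draw new inner variables from the prior to obtain a measure $\tilde\mu$. Apply Lemma 2 to the restriction of $\mu'$ to $(0,x_0]$, with $A=\{l\le100U\}$. With probability at least $e^{-CL^{20}}$ we have $\psi(\tilde\mu)\le\psi(\mu')+1$ and $\Phi_l(\tilde\mu)\ge(1-1/n)\Phi_l(\mu')$ for $l\in A$.

The last inequality holds for $l>100U$ as well. Indeed, the outer block $(2x_0,4x_0]$ has mass at least one. For $\lambda'$ in this block and $\lambda\le x_0$,
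\[
\pi_l(\lambda)/\pi_l(\lambda')\le e^{32U}2^{-l}\lambda/x_0 ,
\]
so the inner part contributes a negligible fraction of $\Phi_l(\mu')$.

By \eqref{mono}, on this event $\K(\tilde\mu)\le\K(\mu')+3$. Hence the prior mean of $e^{-\K(\tilde\mu)}$ given the outer variables is at least $\exp\{-\K(\mu)+\K_{\le U}(\mu)/2-L^{23}\}$. It follows that, on $\{\K\le e_n\}$, the conditional posterior density of the inner variables given the outer ones, relative to their prior, is at most
\[
\exp\{L^{23}-\K_{\le U}(\mu)/2\}.
\]
On $\{\K_{\le U}>L^{24}\}$ this bound is negligible. The prior probability that $V(\sigma_k)>L^{24}$ for some $k\in(k_0,k_0+L]$ is at most $CLe^{-L^{24}}$, which remains negligible after multiplication by $e^{L^{23}}$. Lemma 3 handles the set $\{\K>e_n\}$.\qed

\subsection{The Gaussian limit}

It suffices to prove each convergence statement along subsequences on which $\mu_0/W$ converges vaguely on $(0,\infty)$ to a measure $\mu_\infty$. This limit is nonzero, and it is nonatomic by (P2). By \eqref{potter}, $W^{-1}\int f\,\dd\mu_0\to\int f\,\dd\mu_\infty$ for every $f$ as in Lemma 3(c). Put $\varphi_l=\Phi_l(\mu_\infty)$, which is positive for $l\ge1$.

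\head{Lemma 6.} Let $(c_l)$ be fixed with $|c_l|\le C\tau^l$, and put $Z=W^{-1/2}\sum_{l\ge1}c_l\{\Phi_l(\mu)-M_l\}$. For every real $s$,
\[
\E[e^{sZ}\one_{\G_2}\mid\Xn]\to\exp\Big\{\frac{s^2}2\sum_{l\ge1}c_l^2\varphi_l\Big\}.
\]

\head{Proof.} Put $r=\lceil L^{1/4}\rceil$, $p=\lceil L^{2/5}\rceil$, $g=\lceil L^{2/3}\rceil$ and $\varepsilon=x_02^{-g}$. For $i=1,\ldots,p$ let $k(i)=k_0+g+2i$, so that $I_{k(i)}=\varepsilon\,(4^{-i},2\cdot4^{-i}]$. Let $H_i$ be the image of $G_{k(i)}$ under $s'\mapsto us'/\varepsilon$. We translate the masses $\omega_{k(i)}$ by amounts $h_i$, keeping $u$, all the $G_k$ and all other $\omega_k$ fixed. This changes $\Phi_l(\mu)$ by
\[
d_l=\frac{\varepsilon^l}{l!}\sum_{i=1}^ph_i\int y^le^{-\varepsilon y}H_i(\dd y).
\]
Choose the $h_i$ so that $d_l=-sc_lM_l/\sqrt W$ for $l\le r$, and $d_l=0$ for $r<l\le p$.

This is possible. The $p\times p$ matrix of integrals has entries in $[0,1]$, and its determinant is
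\[
\int\prod_iy_ie^{-\varepsilon y_i}\prod_{i<j}(y_j-y_i)\prod_iH_i(\dd y_i).
\]
The supports of the $H_i$ are ordered and at least $4^{-p}$ apart. So the integrand has constant sign and modulus at least $e^{-Cp^2}$. By Cramer's rule,
\[
\max_i|h_i|\le e^{Cp^2}\,r!\,\varepsilon^{-r}\sqrt W=n^{o(1)}\sqrt W ,
\]
because $p^2$ and $rg$ are $o(L)$. The $h_i$ do not depend on any $\omega_k$, so the map is a translation with unit Jacobian. The estimates below hold uniformly on $\G_2$.

\emph{Change in the prior.} By Lemma 3(b), the block containing $1$ has mass at least $cW$. Since $\omega_k$ increases with $k$, also $\omega_{k(i)}\ge cW$. Each mass therefore changes by a relative amount $O(n^{-\alpha/3})$. Only $\sigma_{k(i)}$ and $\sigma_{k(i)+1}$ change, and they change by $O(n^{-\alpha/3})$. On $\G_2$ they are at distance at least $L^{-24}/2$ from $\{0,1\}$, and $|V'|\le V^2$. The conditional prior density of $(\omega_{k(i)})_{i\le p}$, given all other masses, is proportional to
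\[
\prod_i\omega_{k(i)}^{-1}\exp\{-V(\sigma_{k(i)})-V(\sigma_{k(i)+1})\}.
\]
It thus changes by a factor $1+o(1)$.

\emph{Change in the deviance.} Write $\Phi_l=\Phi_l(\mu)$. For $l>p$ we have $|d_l|\le n\varepsilon^l/l!$, while $\Phi_l\ge c/l!$ by Lemma 3(b). The number $\varepsilon^p$ is negligible, because $pg/L\to\infty$. So the terms with $l>p$ change by a negligible total amount.

For $l\le U$, \eqref{hel} gives $|\Phi_l-M_l|\le C\sqrt WL^{12}$. For $l\le r$ we have $\Phi_l^0\ge cW/r!=Wn^{-o(1)}$. Together with Lemma 1, this shows that $M_l/\Phi_l-1$ and $d_l/\Phi_l$ are at most $W^{-1/2}n^{o(1)}$ in modulus. Taylor's formula gives
\[
\sum_{l\le r}\Big\{d_l-M_l\log\Big(1+\frac{d_l}{\Phi_l}\Big)\Big\}
=-\frac{s}{\sqrt W}\sum_{l\le r}c_l(\Phi_l-M_l)+\frac{s^2}{2W}\sum_{l\le r}c_l^2M_l+o(1).
\]
The terms with $l>r$ contribute $O(\tau^rL^{12}+n\tau^U)=o(1)$ to $Z$. Hence both $\K$ and $\K_{\le U}$ change by
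\[
-sZ+\frac{s^2}2\sum_lc_l^2\varphi_l+o(1),\qquad\text{where }|Z|\le CL^{12}.
\]

\emph{Conclusion.} The inverse translation is the one for $-s$. By the estimates above it maps $\G_1$ into $\G_2$. The image of $\G_2$ under the translation therefore contains $\G_1$, and it has posterior probability $1-o(1)$ by Lemma 5. By a change of variables, this probability equals
\[
\{1+o(1)\}\exp\Big\{-\frac{s^2}2\sum_lc_l^2\varphi_l\Big\}\,\E[e^{sZ}\one_{\G_2}\mid\Xn].
\]
This proves the lemma.\qed

\head{Proof of Theorem 1.} The function $\varsigma$ is analytic and not identically zero, so its zeros are isolated. It is also bounded by $C\lambda e^{-c\lambda}$. Hence $v_n/W\to v:=\int\varsigma\,\dd\mu_\infty\in(0,\infty)$. As the subsequence was arbitrary, $v_n\asymp W$. Fix $l_0$ such that $F(j,\cdot,\cdot)=0$ for $j>l_0$.

\emph{Step 1: Poissonization under the posterior.} Given $(\lambda_i)$, let $m^\circ$ be Poisson with mean $t\Lambda$, and let $N_i^\circ$ be the frequencies in the first $m^\circ$ further draws. The $N_i^\circ$ are then independent Poisson variables with means $t\lambda_i$. Put
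\[
T^\circ=\sum_iF(N_i,N_i^\circ,\lambda_i),\qquad Y=\sum_i\lambda_i(1+\lambda_i)\one\{N_i\le l_0\}.
\]
Replacing $nq_i=n\lambda_i/\Lambda$ by $\lambda_i$ changes $T_n$ by at most $C|n/\Lambda-1|Y$. After this replacement, each extra draw changes the sum by at most $CY/\Lambda$ in conditional mean absolute value. So the conditional mean of $|T_n-T^\circ|$ is at most $CY(|n-\Lambda|+\sqrt\Lambda+1)/\Lambda$.

Proposition 1 and Lemma 3 give $\E[Y^2\mid u,\rho,\Xn]\le CW^2$ on $\G_2$. Under the posterior, $\Lambda$ is still $\mathrm{Gamma}(n,1)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{depo}
\E[|T_n-T^\circ|\one_{\G_2}\mid\Xn]\le CW/\sqrt n=o(\sqrt W).
\end{equation}

\emph{Step 2: the conditional mean.} For $j=1,2$ and $l\ge0$ put
\[
\Psi_l^{(j)}(\mu)=\int\E_\lambda[F(l,N',\lambda)^j]\,\pi_l(\lambda)\,\mu(\dd\lambda),
\]
and for $l\ge1$ let $b_l=\Psi_l^{(1)}(\mu_\infty)/\varphi_l$. These quantities vanish for $l>l_0$. By \eqref{unb}, $\sum_{l\ge0}\Psi_l^{(1)}(\mu)=\sum_{l\ge1}a_l\Phi_l(\mu)$. Proposition 1 then gives the identity
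\begin{align*}
\E[T^\circ\mid u,\rho,\Xn]-\check T_n
&=\Psi_0^{(1)}(\mu)+\sum_{l\ge1}M_l\Big\{\frac{\Psi_l^{(1)}(\mu)}{\Phi_l(\mu)}-a_l\Big\}\\
&=\sum_{l\ge1}\Big\{a_l-\frac{\Psi_l^{(1)}(\mu)}{\Phi_l(\mu)}\Big\}\{\Phi_l(\mu)-M_l\}.
\end{align*}
By Lemma 3(c), the finitely many nonzero ratios converge to the $b_l$, uniformly on $\G_2$. By Lemma 6, each $\{\Phi_l(\mu)-M_l\}/\sqrt W$ has bounded second moment on $\G_2$. Apply Lemma 6 once more, with $c_l=a_l-b_l$. The last display, divided by $\sqrt W$, has bounded second moment on $\G_2$, and it converges under the posterior to a centred normal law with variance
\[
v'=\sum_{l\ge1}(a_l-b_l)^2\varphi_l .
\]

\emph{Step 3: the conditional fluctuation.} Given $(u,\rho,\Xn)$, the variable $T^\circ$ is a compound Poisson variable plus, for each $1\le l\le l_0$, a sum of $M_l$ independent identically distributed terms. Uniformly on $\G_2$, its variance divided by $W$ tends to
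\[
v''=\Psi_0^{(2)}(\mu_\infty)+\sum_{l\ge1}\{\Psi_l^{(2)}(\mu_\infty)-b_l^2\varphi_l\}.
\]
The third absolute moment of the L\'evy measure and those of the summands add up to $O(W)$. So the conditional characteristic function of $(T^\circ-\E[T^\circ\mid u,\rho,\Xn])/\sqrt W$ tends to $e^{-s^2v''/2}$, uniformly on $\G_2$.

Combining Steps 2 and 3, $(T^\circ-\check T_n)/\sqrt W$ is asymptotically centred normal under the posterior, with variance
\[
v'+v''=\sum_{l\ge0}\Psi_l^{(2)}(\mu_\infty)-2\sum_{l\ge1}a_l\Psi_l^{(1)}(\mu_\infty)+\sum_{l\ge1}a_l^2\varphi_l=\int\varsigma\,\dd\mu_\infty=v .
\]
Together with \eqref{depo} and Lemma 5, this proves \eqref{bvm}. The second moment of $(T^\circ-\check T_n)/\sqrt W$ on $\G_2$ is bounded, so its mean on $\G_2$ tends to zero. Since $|T_n-\check T_n|\le Cn$ and $\Pi(\G_2^c\mid\Xn)$ is negligible, \eqref{mean} follows from \eqref{depo}.

\emph{Step 4: the sampling law.} Now $(q_i)$ is the true population. Put $H(j,j',\lambda)=F(j,j',\lambda)-a_j$, so that $T_n-\check T_n=\sum_iH(N_i,N_i',nq_i)$. If the two sample sizes are independent Poisson variables with means $n$ and $tn$, the summands are independent. They are centred by \eqref{unb}, and their variances sum to $v_n$. Also $\E_\lambda|H|^3\le C\lambda e^{-c\lambda}$, so their third absolute moments sum to $O(W)$. Lyapunov's theorem gives \eqref{clt} in this model.

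To return to fixed sizes, note that $|H(j,j',\lambda)|\le C(1+\lambda)\tau^j$. As long as the first sample has size at least $n/2$, one extra draw in either sample changes the sum, in mean absolute value, by at most
\[
C\sum_iq_i(1+nq_i)e^{-cnq_i}\le CW/n .
\]
The Poisson sizes are independent of the draws and differ from $n$ and $m$ by $O_P(\sqrt n)$. The total change is $O_P(W/\sqrt n)=o_P(\sqrt W)$, which proves \eqref{clt}.

Finally, by \eqref{bvm} the endpoints of the credible interval are $\check T_n\pm\{\mathcal N^{-1}(1-\epsilon/2)+o(1)\}\sqrt{v_n}$ almost surely. The coverage statement follows from \eqref{clt}.\qed

\head{Proof of Corollary 1.} Take $t=0$ and $F=\lambda\one\{j=l\}$. Then $a_j=(l+1)\one\{j=l+1\}$ and
\[
v_n=(l+1)^2\Phi_{l+1}^0+(l+1)(l+2)\Phi_{l+2}^0 .
\]
By Lemma 1, almost surely $M_j/\Phi_j^0\to1$ for each $j$, and $K_n\asymp W$. Apply Theorem 1.\qed

\subsection{Gibbs-type priors}

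\head{Proof of Proposition 2.} In this population $W\asymp n^{\alpha_1}$. Integration by parts gives, for fixed $l\ge1$,
\[
l!\,\Phi_l^0=\sum_{j=1}^2\alpha_j(cn)^{\alpha_j}\Gamma(l-\alpha_j)+O(1).
\]
The Poissonization argument in Step 4 above shows that $M_l=\Phi_l^0+O_P(\sqrt W)$ and $nD_n(l)=(l+1)\Phi_{l+1}^0+O_P(\sqrt W)$. Put $\Delta=\alpha_1-\alpha_2$, so that $0<\Delta<\alpha_1/2$. Then
\[
\frac{nD_n(l)}{M_l}=l-\alpha_1+\frac{\Delta\alpha_2}{\alpha_1}(cn)^{-\Delta}\,\frac{\Gamma(l-\alpha_2)}{\Gamma(l-\alpha_1)}+o_P(n^{-\Delta}).
\]
The second difference of $\Gamma(l-\alpha_2)/\Gamma(l-\alpha_1)$ over $l=1,2,3$ is $\Delta(\Delta-1)\Gamma(1-\alpha_2)/\Gamma(3-\alpha_1)\ne0$. So the true value of $n^\Delta C_n$ converges in probability to a nonzero constant.

Under a Gibbs-type prior, two applications of \eqref{gibbs} give, for $l,l'\ge1$,
\[
\E[D_n(l)D_n(l')\mid\Xn]=\frac{V_{n+2,K_n}}{V_{n,K_n}}\,(l-\sigma)M_l\,\big\{(l'-\sigma)M_{l'}+\one\{l=l'\}\big\}.
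\]
The ratio of weights is at most $(n-K_n)^{-2}$, because the probability that two further draws both fall in observed species is at most one. Since $l-\sigma$ has zero second difference,
\[
\E[C_n^2\mid\Xn]\le\frac{Cn^2}{(n-K_n)^2\min_{l\le3}M_l}=O_P(n^{-\alpha_1}).
\]
This bound does not involve the parameters of the prior, so it survives data-dependent selection and mixing. The credible interval for $C_n$ therefore lies within $O_P(n^{-\alpha_1/2})=o_P(n^{-\Delta})$ of zero, which proves (i).

Under the PD prior, the posterior mean of $D_n(l)$ is $(l-\sigma)M_l/(\theta+n)$, and its posterior standard deviation is at most $\sqrt{lM_l}/(n-1)$. The contrast of the three posterior means is zero. If all three intervals cover, Chebyshev's inequality forces the true contrast to satisfy $|C_n|\le C(\min_{l\le3}M_l)^{-1/2}$. This event has probability tending to zero, which proves (ii).\qed

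\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Arbel, J., Favaro, S., Nipoti, B., and Teh, Y.W. (2017). Bayesian nonparametric inference for discovery probabilities: credible intervals and large sample asymptotics. \emph{Statist. Sinica} \textbf{27}, 839--858. arXiv:1506.04915.

Balocchi, C., Favaro, S., and Naulet, Z. (2022). Bayesian nonparametric inference for ``species-sampling'' problems. arXiv:2203.06076.

Ben-Hamou, A., Boucheron, S., and Ohannessian, M.I. (2017). Concentration inequalities in the infinite urn scheme for occupancy counts and the missing mass, with applications. \emph{Bernoulli} \textbf{23}, 249--287.

Castillo, I. and Rousseau, J. (2015). A Bernstein--von Mises theorem for smooth functionals in semiparametric models. \emph{Ann. Statist.} \textbf{43}, 2353--2383.

Colombi, A., Beraha, M., Durante, D., and Favaro, S. (2026). Bayesian nonparametric inference for modal missing species and features. arXiv:2609.07186.

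Contardi, C., Dolera, E., and Favaro, S. (2025). Gaussian credible intervals in Bayesian nonparametric estimation of the unseen. arXiv:2501.16008.

Eriksson, E. (2026). The unseen species problem revisited. arXiv:2602.08769.

Esty, W.W. (1983). A normal limit law for a nonparametric estimator of the coverage of a random sample. \emph{Ann. Statist.} \textbf{11}, 905--912.

Favaro, S., Lijoi, A., and Pr\"unster, I. (2012). A new estimator of the discovery probability. \emph{Biometrics} \textbf{68}, 1188--1196.

Favaro, S., Nipoti, B., and Teh, Y.W. (2016). Rediscovery of Good--Turing estimators via Bayesian nonparametrics. \emph{Biometrics} \textbf{72}, 136--145.

Franssen, S., Nguyen, J., and van der Vaart, A.W. (2024). The Bernstein--von Mises theorem for semiparametric mixtures. arXiv:2412.00219.

Franssen, S. and van der Vaart, A.W. (2022). Bernstein--von Mises theorem for the Pitman--Yor process of nonnegative type. \emph{Electron. J. Stat.} \textbf{16}. arXiv:2102.06059.

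Ghosal, S. and van der Vaart, A.W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. \emph{Ann. Statist.} \textbf{29}, 1233--1263.

Gnedin, A. and Pitman, J. (2006). Exchangeable Gibbs partitions and Stirling triangles. \emph{J. Math. Sci.} \textbf{138}, 5674--5685.

Good, I.J. (1953). The population frequencies of species and the estimation of population parameters. \emph{Biometrika} \textbf{40}, 237--264.

Good, I.J. and Toulmin, G.H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. \emph{Biometrika} \textbf{43}, 45--63.

James, L.F., Lijoi, A., and Pr\"unster, I. (2009). Posterior analysis for normalized random measures with independent increments. \emph{Scand. J. Stat.} \textbf{36}, 76--97.

Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. \emph{Ann. Statist.} \textbf{37}, 1647--1684.

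Koriyama, T. (2025). Asymptotic inference for exchangeable Gibbs partitions. arXiv:2506.21527.

Lambert, D. and Tierney, L. (1984). Asymptotic properties of maximum likelihood estimates in the mixed Poisson model. \emph{Ann. Statist.} \textbf{12}, 1388--1399.

Lijoi, A., Mena, R.H., and Pr\"unster, I. (2007). Bayesian nonparametric estimation of the probability of discovering new species. \emph{Biometrika} \textbf{94}, 769--786.

\emph{Local statistical adaptation of the nonparametric maximum likelihood estimator in mixture models} (2026). Preprint, arXiv:2612.29396.

Pitman, J. (2003). Poisson--Kingman partitions. In \emph{Science and Statistics: A Festschrift for Terry Speed}. IMS Lecture Notes Monogr. Ser. \textbf{40}, 1--34.

Widman, K.-O. (1971). H\"older continuity of solutions of elliptic systems. \emph{Manuscripta Math.} \textbf{5}, 299--308.
\par}

\end{document}
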